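# Exact Solution of Quantified Transcendental Constraints at an Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval methods for exists-forall constraints need some slack, but the constraints that describe a Lyapunov function have none at the equilibrium. General symbolic methods need no slack, but for exp and sin they are known to terminate only under Schanuel's conjecture. We show that near an equilibrium these functions can be removed. For every fixed number of quantifier blocks, a sentence that applies exp, sin and cos to sufficiently small arguments can be translated in polynomial time into an equivalent polynomial sentence with the same pattern of blocks. The translation needs no robustness assumption and no conjecture. For the exists-forall class of Hladík and Ratschan, the existential block can be removed as well. In particular, deciding whether a linear template contains a local Lyapunov function for such a system is $\forall\mathbb R$-complete, however degenerate the equilibrium is.

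## 1 Problem Description

We want to decide whether there are $x\in\mathbb R^r$ and $\varepsilon>0$ with

$$\bigwedge_{i=1}^n\ \forall y\in[-\varepsilon,\varepsilon]^s\quad \phi_i(x,y). \tag{1}$$

Each $\phi_i$ is a Boolean combination of strict and non-strict inequalities. Terms are built from rational numbers, variables, $+$, $-$, $\times$, $\exp$, $\sin$ and $\cos$. Every argument of the last three functions is a term in $y$ that vanishes at $y=0$. We call the constraint *linear* if, in each $\phi_i$, the variables $x$ occur in just one inequality, which compares $a_0(y)+\sum_j a_j(y)x_j$ with zero.

For an example, take the system $\dot y_1=\sin y_2-y_1^3$, $\dot y_2=-2\sin y_1-y_2^3$ and the template $y_1^2+xy_2^2$. The template decreases along trajectories if

$$\forall y\in[-\varepsilon,\varepsilon]^2\quad \big[\,y_1^2+y_2^2\le0\ \vee\ y_1\sin y_2-y_1^4-x\,(2y_2\sin y_1+y_2^4)<0\,\big].$$

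The quadratic part $(1-2x)y_1y_2$ forces $x=1/2$. For this value the quartic part is negative definite. So there is exactly one solution, and its slack tends to zero at the origin.

Hladík and Ratschan [16] solve linear constraints on given boxes by interval arithmetic and linear programming, and prove termination when there is a solution with positive slack. They name two obstacles to applications: Lyapunov functions require exempting the equilibrium, and termination analysis requires the whole real space. They also ask for larger classes of constraints. Our results are the following.

- For formulas with arbitrary quantifiers that apply exp, sin and cos to small arguments, the solution set is semialgebraic and computable (Theorem 1).
- For a fixed number of quantifier blocks, the transcendental functions can be removed from such a sentence in polynomial time, without adding a block (Theorem 2). Hence this local theory has, level by level, exactly the complexity of the theory of the real field. This is the main result.
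- For linear constraints, the existential block can also be removed, even with strict inequalities and with unbounded variables outside the transcendental functions. The problem is then $\forall\mathbb R$-complete. Allowing $x$ in two inequalities per conjunct makes it $\exists\forall\mathbb R$-complete (Theorem 3).

We add a simpler result on given boxes with the origin removed: for strict constraints, a solution can be found whenever one exists (Theorem 4).

Numerical methods for quantified constraints [15, 16, 19] approximate the solution set or perturb the input. For Lyapunov functions, one commonly excludes a neighborhood of the equilibrium [14, 22]. In the polynomial case, the exact relations that an equilibrium imposes on a template can be derived symbolically [20]. On a given box, an exact decision includes zero tests for nested exponential constants. No unconditional algorithm for these is known, and the decision procedure of Macintyre and Wilkie [21] assumes Schanuel's conjecture.

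The closest earlier work is by Gabrielov. He bounded Łojasiewicz exponents of Pfaffian functions [10], and used Taylor polynomials to describe closures of sets defined without quantifiers [11]. Combined with real quantifier elimination, that method already yields decidability of (1), through polynomials of exponential size. For nested quantifiers, the general tools are cell decomposition [3, 12] and effective Weierstrass division [17]. They offer routes to decidability, but I know of no bound from them that is singly exponential in the number of variables. The new ingredients here are such a bound for any fixed number of alternations, and a reduction that never writes down a Taylor polynomial.

Section 2 describes the algorithm. Section 3 proves the exponent bound, Section 4 turns formulas into continuous functions, and Section 5 approximates the transcendental functions. Section 6 proves correctness. Sections 7 and 8 treat linear constraints and given boxes, and Section 9 concludes.

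## 2 Basic Algorithm

For $\varepsilon\in(0,1]$, let $\exp_\varepsilon(u)$ be $\exp(u)$ if $|u|\le\varepsilon$, and $0$ otherwise. Define $\sin_\varepsilon$ and $\cos_\varepsilon$ in the same way.

**Definition 1.** A *local formula* $\Phi(p,\varepsilon)$ is a prenex first-order formula over $\mathbb R$ built from binary integers, $+,-,\times,<,\le,=$ and these three functions. Its free variables are $\varepsilon$ and a tuple $p$. It *holds eventually at $p$* if it is true for all sufficiently small $\varepsilon>0$. If $p$ is empty, it is a *local sentence*.

Quantifiers range over all of $\mathbb R$. Division, roots, and functions such as $\tanh u$, $\arctan u$ and $\ln(1+u)$ for small $u$ can be expressed with auxiliary variables.

To write (1) in this form, replace $[-\varepsilon,\varepsilon]^s$ by its subset on which all arguments of exp, sin and cos have absolute value at most $\varepsilon$. These subsets are neighborhoods of $0$ that decrease to $\{0\}$, and on them the restricted functions agree with the original ones. We get a local formula $\Psi(x,\varepsilon)$ that stays true when $\varepsilon$ decreases. So $x$ solves (1) iff $\Psi$ holds eventually at $x$, and (1) is solvable iff $\exists x\,\Psi$ holds eventually.

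**Definition 2.** A *min-max expression* with $k$ blocks is a function

$$\theta(v)=\operatorname*{opt}_{z_1}\cdots\operatorname*{opt}_{z_k}\ F(v,z_1,\dots,z_k).$$

Each opt is min or max, and each coordinate of each $z_j$ ranges over $[-1,1]$ or $[0,1]$. The free variables $v$ include $\varepsilon\in[0,1]$. The *body* $F$ is a circuit with gates $+,-,\times$. Its inputs are $0$, $1$, the variables, and values $\exp(\varepsilon w)$, $\sin(\varepsilon w)$, $\cos(\varepsilon w)$ for bound variables $w\in[-1,1]$. The *size* is the number of gates and inputs.

Min-max expressions are locally Lipschitz. Unless stated otherwise, the number of blocks is fixed. *Polynomial* means bounded by a polynomial in the input size, and *exponential* means bounded by $2$ to such a polynomial. All these polynomials can be computed from $k$. Powers with exponential exponents are always written by repeated squaring.

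The algorithm takes a local sentence that starts with $\exists$. For a sentence that starts with $\forall$, we negate both input and output.

1. Rewrite the sentence as $\exists t\in(0,1]\ \theta(\varepsilon,t)=0$, where $\theta\ge0$ is a min-max expression with the same number of blocks.
2. Form $\mu(\varepsilon)=\min\{\theta(\varepsilon,t):\varepsilon^{N_1}\le t\le1\}$. For suitable exponential $N_1$ and $N$, we eventually have either $\mu=0$ or $\mu\ge\varepsilon^N$, according to whether the input is true or false.
3. Substitute $\varepsilon_0=2^{-2^m}$ for $\varepsilon$, with a suitable polynomial $m$.
4. Replace exp, sin and cos by short polynomial formulas of doubly exponential accuracy.
5. Output the statement $\mu(\varepsilon_0)\le4\varepsilon_0^{N+2}$, reading min as $\exists$ and max as $\forall$.

The proofs use four known facts. Here *definable* means definable with real parameters in $\mathbb R_{\rm an}$, the real field with restricted analytic functions. Local formulas and min-max expressions are definable.

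**(F1)** [7, 8, 9] The structure $\mathbb R_{\rm an}$ is o-minimal, and has definable choice and $C^1$ cell decomposition. Every definable function is piecewise given by terms built from real constants, field operations, roots and restricted analytic functions. The finitely many pieces are given by sign conditions on such terms. By o-minimality, at each $p$ either a local formula or its negation holds eventually.

**(F2)** [6, Proposition 2.3.2 and Theorem 2.5.1] Let $f$ be Lipschitz near a local extremum $\xi^*\in\mathbb R^d$, and let $Z$ be a null set. Then $0$ is in the convex hull of the limits of $\nabla f$ along sequences of differentiability points that avoid $Z$ and tend to $\xi^*$.

**(F3)** [18; 12, Section 3] Let a subset of $\mathbb R^n$ be defined by equations that are real polynomials of degree at most $D$ in the $z_i$, $e^{z_i}$ and $\arctan z_i$. Then it has at most $(2D)^{O(n^2)}$ connected components.

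**(F4)** [2, Theorem 14.16] Consider a polynomial formula with $k$ blocks and $n$ variables, one of them free. If its polynomials have degree at most $D\ge2$ and integer coefficients of bit size at most $b$, then it has a quantifier-free equivalent with integer coefficients of bit size at most $bD^{O(n)^{k+1}}$.

## 3 A Bound on Orders of Vanishing

### 3.1 Basic Idea

Suppose that an analytic function behaves like $u^q$. It then takes a small nonzero value at about $q$ complex points. A bound on the number of complex solutions therefore bounds $q$, as in [10].

Min-max expressions are not analytic. We first show that they are critical values of one analytic function with polynomially many variables. The copying of inner variables in this step resembles the fibered products used for Betti numbers in [13].

### 3.2 Removing Alternation

Let $T(\xi)=(3\xi-\xi^3)/2$. This polynomial maps both $[-1,1]$ and $[-2,2]$ onto $[-1,1]$.

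**Lemma 1.** For every min-max expression $\theta(v)$ there is a function $H(v,\zeta)$, with $\zeta\in\mathbb R^n$ and $n$ polynomial, that has the following properties.

- $H$ is a polynomial of exponential degree in $v$, $\zeta$, and the exponentials, sines and cosines of the $\varepsilon T(\zeta_i)$.
- For every $v$, some $\zeta\in[-1,1]^n$ satisfies $H(v,\zeta)=\theta(v)$ and $\nabla_\zeta H(v,\zeta)=0$.

**Proof.** Substitute $T(\xi)$ for each bound variable with range $[-1,1]$, and $T(\xi)^2$ for each one with range $[0,1]$. An optimum of a block over $[-1,1]^d$ is now also an optimum over the open cube $(-2,2)^d$.

We remove the blocks from the inside. The variables of outer blocks are treated as free variables in $(-2,2)$. Before any block is removed, the body itself serves as $H$, with $n=0$.

For the induction step, suppose that $H(\xi,\zeta)$ has the second property for $f(\xi)$, where $\xi\in(-2,2)^d$ is the next block. We fix the other free variables and omit them from the notation. By (F1), we can choose the witness $\zeta(\xi)$ definably. This choice is differentiable outside a null set. Since $\nabla_\zeta H=0$ at the witness, outside this set we have

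$$\nabla f(\xi)=\nabla_\xi H(\xi,\zeta(\xi)).$$

Let $\xi^*\in[-1,1]^d$ be an optimizer. Apply (F2) and Carathéodory's theorem, and pass to convergent subsequences of the witnesses. This gives points $\zeta^0,\dots,\zeta^d\in[-1,1]^n$ and weights $\lambda_i\ge0$ of sum $1$ such that

$$H(\xi^*,\zeta^i)=f(\xi^*),\qquad \nabla_\zeta H(\xi^*,\zeta^i)=0,\qquad \sum_i\lambda_i\nabla_\xi H(\xi^*,\zeta^i)=0. \tag{2}$$

Define

$$H'(\xi,\lambda_1,\dots,\lambda_d,\zeta^0,\dots,\zeta^d)=\sum_{i=0}^d\lambda_iH(\xi,\zeta^i),\qquad \lambda_0=1-\sum_{i\ge1}\lambda_i .$$

At the point just found, the three conditions in (2) make the derivatives with respect to the $\lambda_i$, the $\zeta^i$ and $\xi$ vanish, respectively. The value there is $f(\xi^*)$, and all coordinates lie in $[-1,1]$. The formula for $H'$ does not depend on the values of the omitted variables.

One step raises the degree by one and replaces $n$ by $2d+(d+1)n$. After $k$ steps, $n$ is polynomial. ∎

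### 3.3 Expansion in Two Variables

The next lemma is a standard form of Puiseux's theorem with a parameter. We include the proof.

**Lemma 2.** Given finitely many definable functions of $(u,\eta)\in(0,1)^2$, there are integers $d,K\ge1$ with the following property. After the substitution

$$u=\sigma^d,\qquad \eta=(\sigma^K\tau)^d,$$

each function is, for all small $\sigma,\tau>0$, either zero or of the form $\sigma^a\tau^bh(\sigma,\tau)$. Here $a,b\in\mathbb Z$, and $h$ is analytic at the origin with $h(0,0)\ne0$. In particular, bounded functions become analytic at the origin.

**Proof.** A bounded function of this form has $a,b\ge0$, which gives the last claim. The form is preserved when $K$ is increased or $d$ is replaced by a multiple. Functions of this form also have constant sign for small $\sigma,\tau>0$. By (F1), it therefore suffices to use induction on terms.

Products and inverses are immediate. For roots, replace $d$ by a multiple.

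A sum is a monomial times a convergent series. A nonzero convergent series can be written as $\tau^b(\sigma^ah_0(\sigma)+\tau h_1(\sigma,\tau))$ with $h_0(0)\ne0$. Increasing $K$ by $a+1$ replaces $\tau$ by $\sigma^{a+1}\tau$, and this yields the required form.

Finally, consider a restricted analytic function of $f_1,\dots,f_l$. We may assume that all $1\pm f_i$ have constant sign. If some $|f_i|>1$, the result is zero. Otherwise all $f_i$ are bounded, hence analytic at the origin. The result is then a convergent series, which we treat as before. ∎

### 3.4 Counting

In the following two lemmas, all free variables that are not displayed have arbitrary fixed values. The variable $u$ may be $\varepsilon$; if it is not, $\varepsilon$ is fixed. The number $N$ depends only on the size and the number of blocks.

**Lemma 3.** For every min-max expression $\theta(u,\eta)$ there is an exponential $N$ with the following property. If

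$$g(u)=\lim_{\eta\to0^+}\theta(u,\eta)/\eta$$

is finite and positive for all small $u>0$, then $g(u)\ge u^N$ for all small $u>0$.

**Proof.** Take $H$ from Lemma 1 and choose the witness $\zeta(u,\eta)$ definably. Apply Lemma 2 to $\zeta$ and $\theta/\eta$. Since the limit is finite and nonzero, the exponent of $\tau$ in $\theta/\eta$ is zero. Thus

$$\theta/\eta=\sigma^ah(\sigma,\tau),\qquad g(u)\sim h(0,0)\,u^{a/d}.$$

It suffices to bound $a/d$ from above, and we may assume $a>0$.

The witness is bounded, so it is analytic in $(\sigma,\tau)$ at the origin. Hence the identities

$$\nabla_\zeta H=0,\qquad H=\eta\,\sigma^ah(\sigma,\tau)$$

extend to a complex neighborhood of the origin. Shrink this neighborhood so that $|\varepsilon T(\zeta_i)|<2$ for all $i$.

For small $c>0$, the equation $\sigma^ah(\sigma,0)=c$ has $a$ simple nonzero roots near $0$. By the implicit function theorem, so does $\sigma^ah(\sigma,\rho\sigma^{-K})=c$ for sufficiently small $\rho>0$. Along the curve $\tau=\rho\sigma^{-K}$, the variable $\eta$ has the constant value $\rho^d$. For this value of $\eta$, put

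$$W=\{(u,\zeta)\in\mathbb C^{1+n}:\ \nabla_\zeta H=0,\ \ H=\eta c,\ \ \partial_uH\ne0,\ \ |\varepsilon T(\zeta_i)|<2\text{ for all }i\}.$$

Each of the $a$ roots gives a point of $W$. Indeed, the derivative of $H$ along the curve is $\partial_uH\cdot d\,\sigma^{d-1}$, and it is nonzero at a simple root. Since $u=\sigma^d$, these points have at least $a/d$ different values of $u$.

The set $W$ is definable, so its components are connected by piecewise $C^1$ paths. Along such a path, $0=\mathrm dH=\partial_uH\,\mathrm du$. Hence $u$ is constant on each component, and $W$ has at least $a/d$ components.

To apply (F3), split all variables into real and imaginary parts, and introduce real variables $\alpha,\beta$ with $\varepsilon T(\zeta_i)=\alpha+\mathrm i\beta$. The exponential, sine and cosine of this number are polynomials in $e^{\pm\alpha}$, $e^{\pm\beta}$ and the sines and cosines of $\alpha$ and $\beta$. Since $|\alpha|,|\beta|<\pi$, we can put $\alpha=2\arctan\alpha'$ and $\beta=2\arctan\beta'$. This makes those sines and cosines rational in $\alpha',\beta'$. Express quotients by new variables, and each condition $f>0$ by $fw^2=1$ with a new variable $w$.

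So $W$ is the projection of a set as in (F3), with polynomially many variables and exponential degree. Its number of components has an exponential bound that does not depend on the real coefficients. Any larger $N$ has the required property. ∎

**Lemma 4.** For every min-max expression $\theta\ge0$ there is an exponential $N$ with the following properties.

(a) If $\theta(u)>0$ for all small $u>0$, then $\theta(u)\ge u^N$ for all small $u>0$.

(b) If $\theta(u,\cdot)$ has a zero in $(0,1]$ for all small $u>0$, then it has a zero in $[u^N,1]$ for all small $u>0$.

**Proof.** For (a), apply Lemma 3 to $\eta\,\theta(u)$.

For (b), apply Lemma 3 to $\max_{t\in[0,1]}(\eta t-\theta(u,t))$. Let $t^*(u)$ be the largest zero of $\theta(u,\cdot)$ in $[0,1]$. The maximum divided by $\eta$ is at least $t^*(u)$, and at most any maximizer $t$. Every maximizer satisfies $\theta(u,t)\le\eta$, so as $\eta\to0$ the maximizers accumulate only at zeros. Hence $g(u)=t^*(u)$. ∎

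## 4 From Formulas to Min-Max Expressions

We now carry out Step 1. The main device is to replace positivity on $(0,1]$ by a lower bound $ct^N$. For polynomial formulas, Łojasiewicz inequalities are used in a similar way in [25].

**Lemma 5.** Let $\Phi(p,\varepsilon)$ be a local formula with $k\ge1$ blocks, the first existential. In polynomial time one can compute a min-max expression $\theta(p,\varepsilon,t)\ge0$ with $k$ alternating blocks, the first a minimum, such that for all $p$ and all $\varepsilon\in(0,1]$,

$$\Phi(p,\varepsilon)\iff\exists t\in(0,1]\ \ \theta(p,\varepsilon,t)=0 .$$

**Proof.** Write $\Phi=\Phi_k$, where $\Phi_1=\exists z_1\,\psi$ with $\psi$ quantifier-free, and $\Phi_{j+1}=\exists z_{j+1}\,\neg\Phi_j$.

Add a variable to $z_1$ for every subterm of $\psi$. An equation $v=\exp_\varepsilon(u)$ is equivalent to

$$\exists w\in[-1,1]\quad (u^2>\varepsilon^2\wedge v=0)\ \vee\ (u=\varepsilon w\wedge v=\exp(\varepsilon w)),$$

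and the same holds for sine and cosine. The usual encoding with slack variables and variables for subformulas now turns $\Phi_1$ into $\exists z_1\exists w\ P=0$. Here $w$ is a tuple with coordinates in $[-1,1]$, and $P$ has degree at most four in the variables and the transcendental values.

Next replace every coordinate $z$ of $z_1,\dots,z_k$ by $z/(1-z^2)$, with $z\in(-1,1)$. Multiply $P$ by the product of all $(1-z^2)^4$. The result $\tilde P$ has a circuit of polynomial size. Let $\omega(z_j)$ be the product of $1-z^2$ over the coordinates of $z_j$. On the closed cube, $0\le\omega\le1$, and $\omega$ is positive exactly in the interior.

We construct $\theta_j$ for $\Phi_j$ by induction, with the outer variables in their open cubes. For $j=1$, take

$$\theta_1(t)=\min_{z_1,w}\ \big[\tilde P^2+(t-\omega(z_1))^2\big].$$

Given $\theta_j$, let $N$ be its number from Lemma 4. The formula $\neg\Phi_j$ says that $\theta_j$ is positive on $(0,1]$. By Lemma 4(a) and continuity, this is equivalent to

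$$\exists c\in(0,1]\ \ \forall u\in[0,1]\quad \theta_j(u)\ge cu^N .$$

With $c,u,\nu$ ranging over $[0,1]$, put

$$\theta_{j+1}(t)=\min_{z_{j+1},\,c}\ \max_{u,\,\nu}\ \big[(t-c\,\omega(z_{j+1}))^2+\nu\,(cu^N-\theta_j(u))\big].$$

Taking $\nu=0$ shows that $\theta_{j+1}\ge0$. It vanishes iff some $z_{j+1}$ and $c$ satisfy $t=c\,\omega(z_{j+1})$ and $\theta_j(u)\ge cu^N$ for all $u$. This happens for some $t\in(0,1]$ iff $\Phi_{j+1}$ holds.

Since $\nu\ge0$, the operators of $\theta_j$ can be moved to the front of the bracket, with min and max exchanged. The first of them merges with $\max_{u,\nu}$, so there are $j+1$ alternating blocks. Each step increases the size polynomially, and there are $k$ steps. ∎

## 5 Evaluating the Transcendental Functions

Step 4 needs exponentially many correct digits from a formula of polynomial length. We use the classical computation of the logarithm by the arithmetic-geometric mean [4, 5]. Rapidly convergent iterations are used for a related purpose, the elimination of real constants, in [1]. Complex variables below are pairs of real variables.

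**Lemma 6.** Given $l\ge1$, one can compute in time polynomial in $l$ an existential polynomial formula $E(u,v)$ such that, for all complex $u,v$ with $|u|\le1/4$:

- $E(u,e^u)$ holds, and
- $E(u,v)$ implies $|v-e^u|\le2^{-2^l}$.

**Proof.** For $\operatorname{Re}\kappa>0$, consider the holomorphic function

$$I(\kappa)=\int_0^\infty\frac{\mathrm dt}{\sqrt{(1+t^2)(\kappa^2+t^2)}} .$$

We have $I(1)=\pi/2$. Gauss's transformation and the logarithmic expansion of the complete elliptic integral [4, Chapter 1], continued analytically, give for $|\arg\kappa|\le1$

$$I(\kappa)=\frac2{1+\kappa}\,I\!\left(\frac{2\sqrt\kappa}{1+\kappa}\right),\qquad I(\kappa)=\log\frac4\kappa+O(|\kappa|)\quad(\kappa\to0).$$

Let $\gamma=2^{-2^M}$ and $|v-1|\le1/2$. Put $\kappa_0=\gamma^3v$ and $\kappa_{j+1}=2\sqrt{\kappa_j}/(1+\kappa_j)$. Writing $\kappa_j=e^{-2w_j}$, we get $w_{j+1}=\frac12\log\cosh w_j$.

For $w=a+\mathrm ib$ with $|b|\le1/2$, the identity $\cosh w=\cosh a\cos b+\mathrm i\sinh a\sin b$ gives

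$$|\arg\cosh w|\le|b|,\qquad e^{-|b|}\le|\cosh w|\le e^{|a|}.$$

So each step at least halves $\max\{|a|,|b|\}$. Initially $|b|\le1/2$ and $|a|\le2^{M+1}$, so $|w_{M+3}|\le1/2$. For $|w_j|\le1/2$ we have $|w_{j+1}|\le|w_j|^2$. Hence $|w_J|\le\gamma^4$ for $J=2M+5$.

Let $\Lambda(v)=\prod_{j<J}2/(1+\kappa_j)$. Then $I(\kappa_0)=\Lambda(v)I(\kappa_J)$, where $I(\kappa_J)=\frac\pi2+O(\gamma^4)$ and $I(\kappa_0)=O(2^M)$. It follows that

$$\Lambda(1)-\Lambda(v)=\tfrac2\pi\log v+O(\gamma^3).$$

We remove the factor $2/\pi$ by taking a quotient:

$$\ell(v):=\gamma\,\frac{\Lambda(1)-\Lambda(v)}{\Lambda(1)-\Lambda(1+\gamma)}=\log v+O(\gamma).$$

All implied constants are absolute. Take $M\ge l+2$ large enough that the last error is at most $\sqrt\gamma$. Let $E(u,v)$ say

$$|v-1|^2\le1/4\ \wedge\ |\ell(v)-u|^2\le\gamma .$$

This holds for $v=e^u$. It implies $|\log v-u|\le2\sqrt\gamma$, and hence $|v-e^u|\le4\sqrt\gamma\le2^{-2^l}$.

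Finally, $\gamma$ and $\ell(v)$ are computed by $O(M)$ arithmetic operations and principal square roots. Each operation is described by new existential variables and a polynomial condition of constant length. ∎

## 6 Correctness

Let $\Phi(p,\varepsilon)$ start with an existential block. Take $\theta$ from Lemma 5 and its number $N_1$ from Lemma 4, and put

$$\mu(p,\varepsilon)=\min_{t\in[0,1]}\theta\big(p,\varepsilon,\ \varepsilon^{N_1}+(1-\varepsilon^{N_1})t\big).$$

This is again a min-max expression with $k$ blocks. Let $N$ be its number from Lemma 4. Let $\tilde\mu$ result from $\mu$ by replacing exp, sin and cos with their Taylor polynomials of degree $N+2$.

**Lemma 7.** Fix $p$. If $\Phi$ holds eventually at $p$, then $\tilde\mu\le\varepsilon^{N+2}$ for all small $\varepsilon>0$. Otherwise, $\tilde\mu\ge\varepsilon^{N+1}$ for all small $\varepsilon>0$.

**Proof.** In the first case, $\mu=0$ for small $\varepsilon$, by Lemma 4(b). In the second case, $\neg\Phi$ holds eventually by (F1). Then $\mu>0$, and hence $\mu\ge\varepsilon^N$ for small $\varepsilon$, by Lemma 4(a).

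Each Taylor polynomial has error at most $\varepsilon^{N+3}$ on $[-\varepsilon,\varepsilon]$. The body is Lipschitz in its inputs on bounded sets, and minima and maxima do not increase a uniform error. So $|\mu-\tilde\mu|\le C\varepsilon^{N+3}$, with $C$ independent of $\varepsilon$. Both claims follow. ∎

**Theorem 1.** For every local formula $\Phi(p,\varepsilon)$, with any number of blocks, the set of $p$ at which $\Phi$ holds eventually is semialgebraic. A quantifier-free description of it with integer coefficients can be computed.

**Proof.** By negating if necessary, assume that $\Phi$ starts with $\exists$. By Lemma 7, the set is defined by the statement that $\tilde\mu(p,\varepsilon)\le\varepsilon^{N+2}$ for all small $\varepsilon>0$. This is a polynomial formula that can be computed from $\Phi$. Apply real quantifier elimination. ∎

In particular, if (1) is solvable, we can compute a solution with algebraic coordinates. The theorem also helps when arguments do not vanish at the equilibrium. The addition theorems split off the function values there, and we treat these values as parameters. Solvability then reduces to the signs of finitely many computable polynomials in those constants.

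Let $\Sigma_k\mathbb R$ be the class of problems that reduce in polynomial time to the truth of polynomial sentences with $k$ blocks starting with $\exists$. Let $\Pi_k\mathbb R$ be the class of their complements. We write $\forall\mathbb R=\Pi_1\mathbb R$ and $\exists\forall\mathbb R=\Sigma_2\mathbb R$. All these classes lie in PSPACE [23, 25].

**Theorem 2.** Fix $k\ge1$. From a local sentence with $k$ blocks, the algorithm of Section 2 computes in polynomial time a polynomial sentence with the same pattern of blocks. The output is true iff the input holds eventually. Hence eventual truth is $\Sigma_k\mathbb R$-complete for sentences starting with $\exists$, and $\Pi_k\mathbb R$-complete for those starting with $\forall$.

**Proof.** Hardness is immediate, since polynomial sentences are local sentences. By (F1), it suffices to treat an input $\Phi$ that starts with $\exists$.

Let $F$ be the body of $\mu$ and $S$ its size. If all inputs have complex modulus at most $5$, then $|F|\le5^{2^S}$. By Cauchy's estimate, $C=S\,5^{2^S}$ is a Lipschitz constant of $F$ in the maximum norm for inputs in $[-4,4]$. In particular, $|\mu-\tilde\mu|\le C\varepsilon^{N+3}$.

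*Choice of $\varepsilon_0$.* Consider the conditions $\tilde\mu\le\varepsilon^{N+2}$ and $\tilde\mu\ge\varepsilon^{N+1}$. After clearing denominators, both are polynomial formulas with $k$ blocks, polynomially many variables, and exponential degree and bit size. By (F4), they have quantifier-free equivalents in $\varepsilon$ of exponential bit size.

A nonzero integer polynomial with coefficients of bit size $b$ has no root in $(0,2^{-b-1})$. So for some polynomial $m$, both conditions have constant truth value on $(0,\varepsilon_0]$, where $\varepsilon_0=2^{-2^m}$. Increase $m$ so that $\varepsilon_0\le1/8$ and $C\varepsilon_0\le1$. The algorithm only needs the number $m$. It does not construct $\tilde\mu$ or eliminate quantifiers.

Put $\beta=\varepsilon_0^{N+2}$. The conclusions of Lemma 7 now hold at $\varepsilon_0$, where $|\mu-\tilde\mu|\le\beta$. Therefore

$$\mu(\varepsilon_0)\le2\beta\ \text{ if $\Phi$ holds eventually},\qquad \mu(\varepsilon_0)\ge7\beta\ \text{ otherwise}. \tag{3}$$

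*The output.* Apply Lemma 6 with $l=m+\lceil\log_2(N+3)\rceil$, so that the error is at most $\varepsilon_0^{N+3}$. Approximate $\exp(\varepsilon_0w)$ by $\operatorname{Re}v$, where $E(\varepsilon_0w,v)$ holds. Approximate $\cos(\varepsilon_0w)$ and $\sin(\varepsilon_0w)$ by $\operatorname{Re}v'$ and $\operatorname{Im}v'$, where $E(\mathrm i\varepsilon_0w,v')$ holds.

Let $A$ be the conjunction of the quantifier-free parts of these formulas and of equations that define $\varepsilon_0$, $\beta$ and the gates of $F$. Let $\hat F$ be the variable for the output gate. For all values of the bound variables of $\mu$, the formula $A$ is satisfiable, and each of its solutions has $|\hat F-F|\le\beta$.

Replace each min of $\mu$ by $\exists$ and each max by $\forall$, with the same ranges. Put all auxiliary variables into the innermost block. As the matrix, take $A\wedge\hat F\le4\beta$ if that block is existential, and $A\to\hat F\le4\beta$ if it is universal.

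In both cases, the matrix with its auxiliary variables quantified follows from $F\le3\beta$ and implies $F\le5\beta$. So the whole sentence follows from $\mu(\varepsilon_0)\le3\beta$ and implies $\mu(\varepsilon_0)\le5\beta$. By (3), it is true iff $\Phi$ holds eventually. Moving the range conditions into the matrix gives a prenex sentence of polynomial length with the same pattern of blocks. ∎

## 7 Linear Constraints

Call a local sentence $\exists x\bigwedge_i\forall y\ \phi_i$ *linear* if the $\phi_i$ are quantifier-free and contain $x$ as described in Section 1. This includes the linear instances of (1), and linear polynomial constraints on boxes or on all of $\mathbb R^s$. A linear equality in $x$ can be added as two conjuncts.

For compact convex sets, Helly's theorem is the classical way of exchanging the two quantifiers. It does not apply directly to strict inequalities or unbounded $x$. Lemma 4 lets us reduce to the compact case.

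**Theorem 3.** Eventual truth of linear local sentences is $\forall\mathbb R$-complete. If each $\phi_i$ may have two inequalities that contain $x$ linearly, the problem is $\exists\forall\mathbb R$-complete. Both hardness results hold already for polynomial constraints on boxes.

**Proof.** *Normal form.* For fixed $y$ and $\varepsilon$, each $\phi_i$ is equivalent to true, to false, to its inequality in $x$, or to the negation of that inequality. Quantifier-free conditions on $y$ and $\varepsilon$ tell which case applies. Write false as $-1\ge0$, and put $\bar x=(1,x)$.

Collect the coefficient vectors of all resulting inequalities, and take their positive multiples that lie in $[-1,1]^{r+1}$. This gives sets $C_\ge(\varepsilon)$ and $C_>(\varepsilon)$, defined by existential local formulas of polynomial length, such that $x$ is a solution at $\varepsilon$ iff

$$a\cdot\bar x\ge0\ \text{ for all }a\in C_\ge(\varepsilon),\qquad a\cdot\bar x>0\ \text{ for all }a\in C_>(\varepsilon).$$

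*Removing strictness.* Let $\theta(a,\varepsilon,t)$ represent $C_>$ as in Lemma 5, with a single block. If $x$ is a solution at $\varepsilon$, then

$$\min_{a\in[-1,1]^{r+1}}\big[\theta(a,\varepsilon,t)+(a\cdot\bar x)^2\big]$$

is positive for all $t\in(0,1]$. By Lemma 4(a) and continuity, it is at least $ct^N$ for some $c\in(0,1]$. Here $N$ is exponential and does not depend on $x$ or $\varepsilon$. Thus $\theta(a,\varepsilon,t)=0$ implies $a\cdot\bar x\ge\sqrt{ct^N}\ge ct^N$.

For $\rho\in(0,1]$, define

$$D(\varepsilon,\rho)=C_\ge(\varepsilon)\ \cup\ \{a-(\rho t^N,0,\dots,0):\ t\in(0,1],\ \theta(a,\varepsilon,t)=0\}.$$

This set also has an existential local definition of polynomial length. We have shown that the constraint is solvable at $\varepsilon$ iff, for some $\rho\in(0,1]$,

$$\exists x\in[-1/\rho,1/\rho]^r\ \ \forall b\in D(\varepsilon,\rho)\quad b\cdot\bar x\ge0. \tag{4}$$

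Moreover, (4) stays true when $\rho$ decreases.

*Removing $x$.* Each $b$ defines a compact convex subset of the cube in (4). By Helly's theorem, (4) holds iff any $r+1$ of these subsets have a common point. By the minimax theorem, this is equivalent to

$$\forall b^0,\dots,b^r\in D(\varepsilon,\rho)\ \ \forall\lambda\ge0\quad \rho\sum_j\lambda_jb^j_0+\sum_{i=1}^r\Big|\sum_j\lambda_jb^j_i\Big|\ge0 .$$

This is a universal local formula $\Theta(\rho,\varepsilon)$ of polynomial length.

*Removing $\rho$.* Add a dummy existential block to $\Theta$, and let $\theta'(\rho,\varepsilon,t)$ represent it as in Lemma 5. Apply Lemma 4(b) to

$$\theta''(\varepsilon,t')=\min_{\rho,t\in[0,1]}\big[\theta'(\rho,\varepsilon,t)+(t'-\rho t)^2\big].$$

We get an exponential $N'$ with the following property. If $\exists\rho\in(0,1]\ \Theta$ holds eventually, then for all small $\varepsilon$ it has a witness with $\rho\ge\rho t\ge\varepsilon^{N'}$. By monotonicity in $\rho$, the input therefore holds eventually iff $\Theta(\varepsilon^{N'},\varepsilon)$ does. This is a universal local sentence of polynomial length, so Theorem 2 gives membership in $\forall\mathbb R$.

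With two inequalities per conjunct, membership in $\exists\forall\mathbb R$ follows directly from Theorem 2.

*Hardness.* By the substitution in the proof of Lemma 5 and an affine rescaling, we may assume that all variables of a polynomial sentence range over $[0,1]$. The matrix takes care of the excluded endpoints. A universal sentence is then a linear constraint in which $x$ does not occur. This proves $\forall\mathbb R$-hardness.

Given $\exists x\in[0,1]^r\ \forall y\in[0,1]^s\ \psi(x,y)$, introduce existential variables $x_i'$ and the conjuncts

$$x_i\ge0,\qquad x_i\le1,\qquad \forall u\in[0,1]\ \ x_i'-2ux_i+u^2\ge0,\qquad \forall u\in[0,1]\ \ [x_i>u\vee x_i'\le u^2].$$

They hold if $x_i\in[0,1]$ and $x_i'=x_i^2$. Taking $u=x_i$ shows the converse. Now add

$$\forall u\in[0,1]^r\ \forall y\in[0,1]^s\quad\Big[\sum_i(x_i'-2u_ix_i+u_i^2)>0\ \vee\ \psi(u,y)\Big].$$

The sum equals $\sum_i(x_i-u_i)^2$, so this conjunct says $\forall y\,\psi(x,y)$. No conjunct has more than two inequalities that contain existential variables. ∎

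The lower bound also holds for the Lyapunov problem itself. Deciding that homogeneous polynomials $h_1,\dots,h_l$ have no common nonzero real root is $\forall\mathbb R$-complete [24]. They have none iff the template $x\sum_jy_j^2$ contains a strict local Lyapunov function for $\dot y=-\big(\sum_ih_i(y)^2\big)y$.

## 8 Given Boxes

We now replace the neighborhoods in (1) by $\mathbf B_i\setminus\{0\}$, for rational boxes $\mathbf B_i$. We assume that each $\phi_i$ is built with $\wedge$ and $\vee$ from strict inequalities $g(x,y)>0$, as is the case for strict Lyapunov functions. Linearity is not needed, and arbitrary polynomial side conditions on $x$ are allowed. The proof is a direct combination of Taylor expansion and Łojasiewicz's inequality. The same combination is used for limits at isolated zeros in [26].

**Theorem 4.** There is an algorithm that terminates on such a constraint iff it is solvable. It then returns an exact solution with algebraic coordinates.

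**Proof.** Let $|y|$ be the maximum norm, and choose an integer $R\ge1$ with $|y|\le R$ on all boxes. Each $g$ is polynomial in $x$ and entire in $y$. By induction on terms, compute a polynomial $M(x)=M_0(1+\sum_jx_j^2)^q$ that bounds every $|g(x,y)|$ for real $x$ and complex $|y|\le2R$.

Let $g_D$ be the part of the Taylor series of $g$ in $y$ of degree less than $D$. All arguments of exp, sin and cos vanish at $0$, so $g_D$ is a computable polynomial in $x,y$ with rational coefficients. Cauchy's estimate on the complex line through $y$ gives

$$|g-g_D|\le e_D:=2M(x)\,\big(|y|/(2R)\big)^D\qquad\text{for }|y|\le R .$$

For $D=1,2,\dots$, replace each inequality $g>0$ by $g_D>e_D$, and decide the resulting polynomial constraint by quantifier elimination. If it is solvable, return an algebraic solution. Each new inequality implies the old one, so the output is correct.

Conversely, let $x$ be a solution. Let $G_i(y)$ result from $\phi_i$ by replacing $g>0$ with $g$, $\wedge$ with min, and $\vee$ with max. This function is continuous and definable on $\mathbf B_i$, and positive outside the origin. Łojasiewicz's inequality [8] gives $c>0$ and $Q$ with $G_i(y)\ge c\,(|y|/R)^Q$ on $\mathbf B_i\setminus\{0\}$, for all $i$.

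Choose $D\ge Q$ with $4M(x)2^{-D}<c$. For $0<|y|\le R$, the inequality $g\ge c\,(|y|/R)^Q$ then implies $g>2e_D$, and hence $g_D>e_D$. So $x$ solves the polynomial constraint of round $D$. ∎

## 9 Conclusion

Near an equilibrium, exp, sin and cos do not change the complexity of quantified real constraints at any fixed level of alternation. For the linear class of [16], deciding whether a template contains a certificate is no harder than deciding a universal polynomial sentence. This remains true with the equilibrium exempted and, for polynomial constraints, on the whole real space.

Three questions remain open.

- Theorems 1–3 decide whether a suitable neighborhood exists, but they do not compute its radius. The number $\varepsilon_0$ is a threshold for the approximate test only. Is the truth value of a local sentence itself constant below $2^{-2^m}$ for some polynomial $m$?
- Theorem 4 does not detect unsolvability. Doing so for all inputs would decide whether a nested exponential constant is zero.
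- The algorithms use worst-case exponents and have not been implemented. A practical version would have to find the relevant orders of vanishing adaptively.
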